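\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof of the Age of Job Completion \\ Formula with Backlogged Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the slotted system of Mitrolaris, Banerjee and Ulukus, in which a server samples a \emph{Markov machine} and gives it a job whenever it finds the machine free. Their main theorem, stated without proof, expresses the average \emph{age of job completion} of each user in closed form, for permanently backlogged queues, geometric service times and a stationary randomized policy. We give a short, self-contained proof of this theorem. A one-line identity replaces the time since the last completion by the time until the next one, whose mean follows from three one-step equations. We compute no second moment, and we use no generating function or renewal theorem. The proof produces a two-term form of the formula. Under the same assumptions on the queues, service times and policy, this form also holds when the free and busy states of the machine switch asymmetrically.
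\end{abstract}

\section{Introduction}
An edge device that accepts offloaded jobs usually has work of its own as well. A server that relies on such a device must decide how often to check whether it is available, and whose job to send when it is. Both decisions affect how long a user goes without seeing a job finished.

This delay is measured by the \emph{age of job completion}, introduced by Mitrolaris, Banerjee and Ulukus in \cite{mbu}. Their main theorem, \cite[Theorem~1]{mbu}, gives the average age of every user under a stationary randomized policy, when the queues never empty and the service times are geometric. The adaptive randomized policy of \cite{mbu} is built on this formula. The proofs in \cite{mbu} were deferred to a journal version, and we are not aware of a published proof.

In this work, we prove the theorem in full by looking forward in time. Over a gap of $\ell$ slots between two completions, the age runs through $1,\ldots,\ell$, while the time remaining until the next completion runs through $\ell,\ldots,1$. Thus, the two should have the same average. The mean remaining time depends only on the current state of the machine, so the average age becomes the inner product of two explicit vectors, listed in Table~\ref{tab:1}. The argument holds for every initial state, including parameter values for which the system is periodic. It also gives the corresponding formula for an asymmetric machine, a case left to future work in \cite{mbu}. We do not treat the max-age policy or the queue stability conditions of \cite{mbu}.

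\section{Related Works}
In \cite{tracking} and \cite{monitoring}, the authors studied how to track Markov machines for job assignment, using the age of incorrect information and binary freshness, respectively. In \cite{preemptive}, the authors considered a metric close to the age of job completion, for machines with no internal jobs. The model of \cite{mbu} is reviewed in \cite{survey}.

The closest computation that we know is in \cite[Section~IV]{gamgam}, where the authors found the mean age of information of sources scheduled with fixed probabilities. They wrote the mean age as a ratio of an expected area to an expected cycle length, formed the moment generating function of a geometric sum of service times, and differentiated it twice. Similarly, in \cite{li}, the authors related the mean time since the last service to the second moment of the inter-service time. This route can be adapted to the present model by counting the wait for a successful sample as part of the service time. One must then also find the second moment of that wait, which depends on both the sampler and the free/busy chain. Our proof needs neither of these two layers of second moments.

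In \cite{yates}, the authors developed the stochastic hybrid systems method, which obtains the average age from the stationary distribution of a continuous-time chain and a set of age balance equations driven by that distribution. Our one-step equations can be viewed as a discrete-time adjoint of those equations. They do not involve the stationary distribution, and they reduce at once to a single unknown. In \cite{gossip}, the authors gave short proofs of age identities in gossip networks through first passage times.

The principle that backward and forward recurrence times have the same stationary law is classical in renewal theory, e.g., see \cite[Chapter~XI]{feller}. The use of occupation measures and mean hitting times is also standard, e.g., see \cite[Chapter~2]{aldous}. We claim no novelty for these tools, and we prove the little that we need from them. Our contribution is the resulting short derivation of the formula of \cite{mbu}.

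\section{System Model and Problem Formulation}\label{sec:model}
We use the model of \cite{mbu}. Let $\cS$ be a finite non-empty set of users whose job queues are never empty, so that their arrival rates play no role. A stationary randomized policy $\phi=(\mu,\bm{\pi})$ consists of a sampling probability $\mu\in(0,1]$ and scheduling probabilities $\pi_i>0$, with $\sum_{i}\pi_i=1$. All sums over $i$ range over $\cS$. The service rates are $q_i\in(0,1]$, and the machine parameters are $q\in(0,1]$ and $s\in[0,1]$.

We let $z(t)$ be the true state of the machine at the start of slot $t$, \emph{before} the server acts. It equals $B$ if the machine is internally busy, $F$ if it is free, and $i\in\cS$ if it holds an unfinished job of user $i$. Given $z(t)$, the slot runs as follows, independently of the past.
\begin{itemize}
\item In state $B$, the next state is $F$ with probability $q$, and $B$ otherwise. Sampling has no effect on the machine.
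\item In state $i$, the job finishes at the end of the slot with probability $q_i$. If it does, the next state is $B$ with probability $s$, and $F$ otherwise. If it does not, the state remains $i$.
\item In state $F$, with probability $\mu\pi_i$ the server samples and starts a job of user $i$, and this same slot then runs as in state $i$. With probability $1-\mu$ there is no sample, and the next state is $B$ with probability $q$, and $F$ otherwise.
\end{itemize}
Thus, $z(t)$ is a finite Markov chain.

We fix a user $k\in\cS$, and call a completion of one of its jobs a \emph{$k$-completion}. Its age of job completion satisfies $v(t+1)=1$ if slot $t$ ends with a $k$-completion, and $v(t+1)=v(t)+1$ otherwise. The initial state $z(1)$ is arbitrary, and $v(1)$ is any fixed positive integer. Our goal is to find
\begin{align}
\Delta_k^{\phi}(\cS)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^{T}\E[v(t)]. \label{eq:def}
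\end{align}

\section{Results}
\subsection{Stationary Randomized Policy}
We write
\begin{align}
m=\frac{s}{q}+2\left(\frac1\mu-1\right),\quad
\bar\eta=\sum_i\frac{\pi_i}{q_i},\quad c=m+\bar\eta, \label{eq:m}
\end{align}
and, as in \cite{mbu}, $\eta_k=\bar\eta-\pi_k/q_k$ and $\psi_k=\eta_k+\pi_k+m$. We also define the following constant, which does not depend on $k$,
\begin{align}
R=\frac1q\left((1-s)(m+1)-\frac1\mu\right)+\sum_i\frac{\pi_i(1-q_i)}{q_i^2}. \label{eq:R}
\end{align}
Theorem~\ref{th:1} gives the average age in a two-term form and in the form stated in \cite[Theorem~1]{mbu}.

\begin{theorem}\label{th:1}
In the model of Section~\ref{sec:model}, with permanently backlogged queues and a stationary randomized policy $\phi$, the limit in \eqref{eq:def} exists for every $k\in\cS$, and
\begin{align}
\Delta_k^{\phi}(\cS)=\frac{\psi_k}{\pi_k}+\frac{R}{c}. \label{eq:short}
\end{align}
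Equivalently,
\begin{align}
\Delta_k^{\phi}(\cS)=\frac1c\Bigg(&\frac{\psi_k^2}{\pi_k}+\left(\frac1{q_k}+\frac{1-s}{q}-2\right)\psi_k \notag\\
&+\frac1q\left((1-s)(1-\pi_k-\eta_k)-\frac1\mu\right) \notag\\
&-\frac{\pi_k(1-q_k)}{q_k}+\sum_i\frac{\pi_i(1-q_i)}{q_i^2}\Bigg)+1. \label{eq:long}
\end{align}
\end{theorem}

\begin{table}[t]
\caption{Long-run frequency $n_x/c$ of state $x$, and mean time $h_x$ from $x$ to the next $k$-completion. Here $H=c/\pi_k$.}
\label{tab:1}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
state $x$ & $n_x$ & $h_x$\\ \hline
$F$ & $1/\mu$ & $H-s/q$\\
$B$ & $s/q+1/\mu-1$ & $H+(1-s)/q$\\
$i\neq k$ & $\pi_i(1-q_i)/q_i$ & $H+1/q_i$\\
$k$ & $\pi_k(1-q_k)/q_k$ & $1/q_k$
\end{tabular}
\end{table}

\begin{proof}
Let $r(t)\geq1$ be the number of slots from the start of slot $t$ until the next $k$-completion, and let $h_x$ be its mean when the slot starts in state $x$.

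\emph{Step 1: The age has the same average as $h_{z(t)}$.}
We have
\begin{align}
(v(t+1)-1)\,r(t+1)=v(t)\,(r(t)-1). \label{eq:id}
\end{align}
Indeed, if slot $t$ ends with a $k$-completion, both sides are zero. Otherwise, $v$ rises by one and $r$ falls by one. With $D(t)=(v(t)-1)r(t)$, identity \eqref{eq:id} reads $v(t)-r(t)=D(t)-D(t+1)$, which telescopes.

To bound the end terms, note that from any state a $k$-completion occurs within three slots with probability at least $\delta=q\mu\pi_kq_k\min_iq_i>0$: finish the current job if there is one, leave $B$ if necessary, and then start and finish a job of user $k$. Hence, $j$ given consecutive slots contain no $k$-completion with probability at most $(1-\delta)^{\lfloor j/3\rfloor}$. Summing over $j$ gives $h_x\leq3/\delta$ and $\E[v(t)]\leq v(1)+3/\delta$. By the Markov property, $\E[D(t)]=\E[(v(t)-1)h_{z(t)}]$, which is therefore bounded in $t$. Thus,
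\begin{align}
\sum_{t=1}^T\E[v(t)]=\sum_{t=1}^T\E[h_{z(t)}]+O(1). \label{eq:swap}
\end{align}

\emph{Step 2: The frequencies of the states.}
Let $\rho$ be any limit point of the average of the distributions of $z(1),\ldots,z(T)$. One transition changes each coordinate of this average by at most $1/T$, so $\rho$ is stationary. With $\lambda=\mu\rho_F$, the balance equations at $i$ and $B$ are
\begin{align}
\rho_i&=(1-q_i)(\rho_i+\lambda\pi_i), \label{eq:bi}\\
q\rho_B&=q(1-\mu)\rho_F+s\sum_iq_i(\rho_i+\lambda\pi_i). \label{eq:bB}
\end{align}
By \eqref{eq:bi}, $q_i(\rho_i+\lambda\pi_i)=\lambda\pi_i$, so the last term of \eqref{eq:bB} is $s\lambda$. Hence $\rho_x=\lambda n_x$, with $n_x$ as in Table~\ref{tab:1}. Since $n_F+n_B=m+1$ and $\sum_in_i=\bar\eta-1$, the $n_x$ sum to $c$. Therefore $\rho_x=n_x/c$, and the averages converge to this unique limit point.

\emph{Step 3: The mean remaining times.}
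Let $H=sh_B+(1-s)h_F$ be the mean remaining time just after any job finishes. Conditioning on one slot gives
\begin{align}
h_B&=1+(1-q)h_B+qh_F, \label{eq:hB}\\
h_i&=1+(1-q_i)h_i+q_iH\,\mathbf{1}\{i\neq k\}, \label{eq:hi}\\
h_F&=\mu\sum_i\pi_ih_i+(1-\mu)\big(1+h_F+q(h_B-h_F)\big). \label{eq:hF}
\end{align}
Equation \eqref{eq:hB} says that $h_B-h_F=1/q$. Together with the definition of $H$ and \eqref{eq:hi}, this gives the last column of Table~\ref{tab:1} in terms of $H$. Then \eqref{eq:hF} becomes
\begin{align}
H-\frac sq=\bar\eta+(1-\pi_k)H+2\left(\frac1\mu-1\right), \label{eq:H}
\end{align}
that is, $H=c/\pi_k$.

\emph{Step 4: The inner product.}
By \eqref{eq:swap} and Step~2, the limit in \eqref{eq:def} exists and equals $\frac1c\sum_xn_xh_x$. From Table~\ref{tab:1},
\begin{align}
\sum_xn_xh_x&=(c-n_k)H+\frac{(1-s)n_B-sn_F}{q}+\sum_i\frac{n_i}{q_i}\notag\\
&=\frac{c\,\psi_k}{\pi_k}+R,
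\end{align}
where we used $c-n_k=\psi_k$ and $n_B=m+1-1/\mu$. This proves \eqref{eq:short}.

Finally, multiply the right side of \eqref{eq:long} by $c$. Since $\psi_k-\pi_k-\eta_k=m$, the terms with an explicit factor $1/q$ and the sum over $i$ add up to $R$. The other terms add up to
\begin{align*}
\frac{\psi_k^2}{\pi_k}+\left(\frac1{q_k}-2\right)\psi_k+c-n_k
=\frac{\psi_k(\psi_k+n_k)}{\pi_k}=\frac{c\,\psi_k}{\pi_k}.
\end{align*}
Thus, \eqref{eq:long} and \eqref{eq:short} agree.
\end{proof}

\begin{remark}
Jobs start at rate $\lambda=1/c$. Thus, $c$ is the mean number of slots per job, and $n_x$ is the mean number of them that start in state $x$. The constant $\psi_k=c-n_k$ of \cite{mbu} counts those that do not start with an unfinished job of user $k$.
\end{remark}

\subsection{Asymmetric Markov Machine}
The symmetry of the free/busy chain enters only through the coefficient $2$ in \eqref{eq:m}. We remove this assumption in Corollary~\ref{cor:1}.

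\begin{corollary}\label{cor:1}
In the setting of Theorem~\ref{th:1}, suppose that an unsampled free machine becomes busy with probability $q'\in[0,1]$, while a busy machine still becomes free with probability $q$. Then \eqref{eq:short} holds, with $c$, $\psi_k$ and $R$ computed from
\begin{align}
m=\frac sq+\left(1+\frac{q'}{q}\right)\left(\frac1\mu-1\right).
\end{align}
\end{corollary}

\begin{proof}
Step~1 is unchanged. On the right sides of \eqref{eq:bB} and \eqref{eq:hF}, $q$ is replaced by $q'$. The first change gives $n_B=s/q+(q'/q)(1/\mu-1)$, so that again $n_F+n_B=m+1$. The second replaces the coefficient $2$ in \eqref{eq:H} by $1+q'/q$, so that again $H=c/\pi_k$. The inner product in Step~4 is then evaluated as before.
\end{proof}

\section{Numerical Results}
We illustrate Theorem~\ref{th:1} with exact values, starting with two cases where the age can be found directly. If $q=s=1/2$ and all $q_i=1$, every slot after the first starts free with probability $1/2$, independently of the past. The $k$-completions in these slots are then independent Bernoulli trials with parameter $\mu\pi_k/2$, and the average age is $2/(\mu\pi_k)$. This matches \eqref{eq:short}, as $\psi_k=2/\mu$ and $R=0$. For a single user with $q=s=\mu=q_1=1$, the system is periodic and the age eventually alternates between $1$ and $2$. Here $c=\psi_1=2$ and $R=-1$, and \eqref{eq:short} gives $3/2$.

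Next, we take two users with $q=1/4$, $s=3/4$, $\mu=1/2$, $\bm{\pi}=(1/3,2/3)$ and $(q_1,q_2)=(1/4,2/5)$. Then $(n_F,n_B,n_1,n_2)=(2,4,1,1)$ and $c=8$. The vector $(h_F,h_B,h_1,h_2)$ equals $(21,25,4,53/2)$ for $k=1$ and $(9,13,16,5/2)$ for $k=2$. The resulting average ages are $345/16$ and $177/16$, which are also the values of \eqref{eq:long}.

\begin{remark}
The server samples with probability $\mu$ in states $F$ and $B$. Thus, at a cost of $L$ per sample, Step~2 gives the exact average sampling cost $L\mu(m+1)/c$. In the last example, with $L=5$, this is $15/8$, whereas the upper bound printed in \cite[Theorem~2]{mbu} evaluates to $1$. That bound therefore needs a correction. This does not affect the age formula.
\end{remark}

\begin{thebibliography}{11}

\bibitem{mbu}
S.~Mitrolaris, S.~Banerjee, and S.~Ulukus.
Age of job completion minimization with stable queues.
2025. Available online at arXiv:2511.04630.

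\bibitem{tracking}
S.~Banerjee and S.~Ulukus.
Tracking and assigning jobs to a Markov machine.
2025. Available online at arXiv:2502.14783.

\bibitem{monitoring}
S.~Liyanaarachchi and S.~Ulukus.
Optimum monitoring and job assignment with multiple Markov machines.
In \emph{IEEE ISIT}, June 2025. Also available at arXiv:2501.18572.

\bibitem{preemptive}
S.~Banerjee and S.~Ulukus.
Preemptive scheduling for age of job minimization in task-specific machine networks.
2026. Available online at arXiv:2602.02435.

\bibitem{survey}
Timeliness: A metric whose time has come.
Available online at arXiv:2612.39811.

\bibitem{gamgam}
E.~O. Gamgam, N.~Akar, and S.~Ulukus.
Minimizing age of information with generate at will status updates and age-agnostic cyclic scheduling.
2023. Available online at arXiv:2311.18791.

\bibitem{li}
B.~Li, R.~Li, and A.~Eryilmaz.
Throughput-optimal scheduling design with regular service guarantees in wireless networks.
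2014. Available online at arXiv:1405.0625.

\bibitem{yates}
R.~D. Yates and S.~K. Kaul.
The age of information: Real-time status updating by multiple sources.
2016. Available online at arXiv:1608.08622.

\bibitem{gossip}
T.~J. Maranzatto and S.~Ulukus.
Deriving moments in the age of gossip process from percolation.
2025. Available online at arXiv:2509.13981.

\bibitem{feller}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume~II.
Wiley, second edition, 1971.

\bibitem{aldous}
D.~Aldous and J.~A. Fill.
\emph{Reversible Markov Chains and Random Walks on Graphs}.
Unfinished monograph, 2002.

\end{thebibliography}
\end{document}
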